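# Covert Sequential Testing with Limited Randomness: From Square-Root Seeds to Deterministic Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much private randomness an agent needs in order to identify a hypothesis by probing a system without being noticed. Existing covert policies draw on unlimited randomness to hide the times of their probes. Here the agent has only a finite seed and the outcomes of her own probes. Each probe then has a net randomness cost: the relative entropy it presents to the adversary minus the entropy of its outcome. We determine the optimal error exponent over all policies in three regimes. For seeds of length proportional to $\sqrt n$, it is given by a convex program. When probes of negative cost are available, even a deterministic policy can obey the square-root law, after paying a start-up cost out of the covertness budget. For a single type of probe, this cost equals $\mathbb E[W\log W]$, where $W$ is the total mass of a Mandelbrot cascade. At the boundary between positive and negative costs, the relevant seed length is $n^{1/4}\sqrt{\log n}$, and we find the exponent on that scale as well.

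## I. Introduction

In *active hypothesis testing*, an agent chooses experiments one at a time in order to identify an unknown parameter [2], [3]. In its *covert* version, an adversary watches the system and must be unable to tell whether any experiment is taking place. As in covert communication [4]–[6], only on the order of $\sqrt n$ out of $n$ time slots can then be used. Tahmasbi and Bloch [7], [8] found the optimal error exponent of non-adaptive fixed-length tests on this scale. Chang and Bloch [1] introduced the sequential problem. They obtained an achievable exponent and a matching converse for policies driven by the maximum likelihood estimate. Covert change detection is treated in [9].

The policies of [1], [7], [8] probe at secret random times, and the randomness they use is not counted. Some of it appears indispensable. A fixed probing schedule has exponent zero [8, Sec. V-A], because the adversary knows where to look. In the sequential model of [1], however, the agent sees outcomes that the adversary does not see, and she may use them to schedule later probes. This raises a question that, to our knowledge, has not been considered: *can the probes generate the randomness needed to hide them, and how much must be supplied from outside?*

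Several earlier ideas bear on the answer. Feedback noise serves as a source of randomness in identification [10], and channel noise or state supplies secret keys in covert communication [11], [12]. On the other hand, feeding back the very output that is to be simulated does not reduce the randomness needed for channel resolvability [13]. The closest precedent for our deterministic policies is the work of Arias-Castro, Candès, Helgason and Zeitouni [14]. They locate the threshold for detecting a path planted in a given tree, using a likelihood ratio that is a cascade martingale [15]. In our problem the agent designs the tree, must fit exponentially many branches into $n$ slots, and does not know the law of the outcomes. Our main tool combines the spine method for branching random walks [16] with the Jensen argument for resolvability [17].

The contributions are the following.

- We characterize the trade-off between seed length and error exponent over all policies (Theorem 1). The exponent of [1] is the case of a long seed. For many models it is attained with a seed that grows arbitrarily slowly.
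- We determine the exponent for every fixed seed size, including no seed at all (Theorem 2). In general it is a limit of finite-dimensional programs. For a single type of probe it is explicit (Corollary 1).
- We determine the exponent in the critical case (Theorem 3). This gives a necessary and sufficient condition for deterministic covert testing (Corollary 2).

Sections II and III set up the problem, and Section IV states the results with two examples. Section V collects tools, and Sections VI–VIII prove the theorems. The longer lemmas are proved in the Appendix.

## II. Notation

Logarithms are natural. Entropy, relative entropy and chi-square divergence are denoted by $\mathbb H$, $\mathbb D$ and $\chi_2$. We write $[n]=\{1,\dots,n\}$, $r^+=\max(r,0)$ and $\Phi(r)=r\log r$. For $w\in\mathbb R_+^K$, we set $|w|=\sum_x w(x)$ and $\langle w,f\rangle=\sum_x w(x)f(x)$. The letter $C$ denotes a positive constant that may change from line to line. It depends only on the model and on the fixed parameters of a construction, and not on the time budget, the seed size or the depth of a tree.

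## III. Problem Formulation

### A. General Model Description

Let $\Theta$ be a finite set of at least two hypotheses. In slot $t$, the agent (Alice) chooses $X_t\in\{0,1,\dots,K\}$. Action $0$ is the null action, and the other actions are *probes*. Under hypothesis $\theta$, given $X_t$ and the past, the pair $(Y_t,Z_t)$ has law $\nu_\theta^{X_t}\otimes q_\theta^{X_t}$. Alice observes $Y_t$, which takes finitely many values. The adversary (Willie) observes $Z_t$, whose alphabet is arbitrary. We assume the following.

- **(A1)** The law $\nu_\theta^0$ is a point mass that does not depend on $\theta$.
- **(A2)** The divergences $d_{\theta\theta'}(x)=\mathbb D(\nu_\theta^x\Vert\nu_{\theta'}^x)$ are finite. For each $\theta\ne\theta'$, at least one of them is positive.
- **(A3)** Each $q_\theta^x$ has a density $\ell_\theta^x$ with respect to $q_\theta^0$, with $0<\ell_\theta^x\le L$. No mixture of $q_\theta^1,\dots,q_\theta^K$ equals $q_\theta^0$.

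**Remark 1.** Assumption (A1) says that an idle agent observes nothing. For nonnegative observations it follows from the zero-mean condition of [1]. If the null action had a noisy outcome, Alice could collect random bits for free while idling, and randomness would not be scarce.

We write $Q$ for the product of copies of $q_\theta^0$ over whichever slots are being considered. The results involve the quantities

$$c_\theta(x)=\mathbb D(q_\theta^x\Vert q_\theta^0)-\mathbb H(\nu_\theta^x),\qquad c^*=\max_\theta\min_{x\neq0}c_\theta(x),$$

$$v_\theta(x)=\operatorname{Var}_{q_\theta^x}(\log\ell_\theta^x),\qquad \Vert w\Vert_\theta^2=\mathbb E_{q_\theta^0}\Big[\Big(\sum_{x\ne0}w(x)(\ell_\theta^x-1)\Big)^2\Big].$$

We call $c_\theta(x)$ the *net cost* of probe $x$. By (A3), $\log \ell_\theta^x$ has all moments under $q_\theta^x$, and $v_\theta(x)>0$ for every probe. Also by (A3), $\Vert w\Vert_\theta\ge|w|/C$ on $\mathbb R_+^K$.

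### B. Covert Testing with a Seed

A *policy with seed size $M$* receives a seed $S$ that is uniform on $[M]$ and hidden from Willie. Its actions, stopping decisions and final decision $\psi$ are deterministic functions of $S$ and of Alice's past observations. Its stopping time $\tau$ is almost surely finite, and it idles after $\tau$. The policy is *deterministic* if $M=1$.

Following [1], we consider one policy for each time budget $n$. For every $\theta$ we require

$$\mathbb P_\theta(\tau>n)\to0,\qquad \limsup_{n\to\infty}\mathbb D(P_{Z^n;\theta}\Vert Q)\le\eta, \tag{1}$$

where $\eta>0$ is fixed and $P_{Z^n;\theta}$ is the law of Willie's first $n$ observations.

**Definition 1.** Given seed sizes $(M_n)$, the optimal exponent $\gamma^*$ is the supremum of

$$\liminf_{n\to\infty}\frac{-\log\max_\theta\mathbb P_\theta(\psi\ne\theta)}{\sqrt n}$$

over all sequences of policies that have these seed sizes and satisfy (1).

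## IV. Main Results

### A. Main Results for Growing Seeds

For $\rho\ge0$, define

$$\Gamma_\theta(\eta,\rho)=\max\Big\{\min_{\theta'\ne\theta}\langle w,d_{\theta\theta'}\rangle:\ w\in\mathbb R_+^K,\ \Vert w\Vert_\theta^2\le2\eta,\ \langle w,c_\theta\rangle\le\rho\Big\}. \tag{2}$$

Here $w(x)\sqrt n$ represents the number of uses of probe $x$.

**Theorem 1.** *Suppose that $\log M_n/\sqrt n\to\rho\in[0,\infty)$. Then*

$$\gamma^*\le\min_\theta\Gamma_\theta(\eta,\rho).$$

*Equality holds if $\rho>0$. It also holds if $\rho=0$, $M_n\to\infty$ and $c^*\ne0$.*

For large $\rho$ the last constraint in (2) is inactive, and the formula becomes the exponent of [1, Thm. 1]. If $c^*>0$, a positive exponent requires a seed of length $\Omega(\sqrt n)$. If $c^*<0$, every sequence $M_n\to\infty$ gives a positive exponent. In that case nothing is lost relative to [1] whenever the allocations that are optimal there have nonpositive net cost.

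**Example 1.** Let $\Theta=\{a,b\}$, with the binary observations of Table I.

*Table I: Probability of observing 1*

| | $x=0$ | $x=1$ | $x=2$ |
|---|---|---|---|
| $\nu_a^x$ | 0 | 0.05 | 0.5 |
| $\nu_b^x$ | 0 | 0.95 | 0.5 |
| $q_a^x=q_b^x$ | 0.1 | 0.5 | 0.5 |

Under both hypotheses $c(1)\approx0.312$ and $c(2)\approx-0.182$. With $\bar w=\frac34\sqrt{2\eta}$, the exponent is approximately

$$2.65\,\min\{\bar w,\ (\rho+0.182\,\bar w)/0.495\}.$$

Probe 2 carries no information about $\theta$, and an agent with a long seed never uses it. At $\rho=0$, it makes up 63% of the optimal allocation, and without it the exponent would be zero.

### B. Main Results for Bounded Seeds

Assume $c^*<0$. By homogeneity, $\Gamma_\theta(\eta,0)=g_\theta\sqrt\eta$ with $g_\theta=\Gamma_\theta(1,0)>0$. With a bounded seed, the first few probes fall in a bounded set of slots known to Willie. The next definition captures their effect.

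A *node of depth $j$* is a sequence $(s,y_1,\dots,y_j)$ that lists a seed value and the outcomes of $j$ probes. Only nodes of positive probability are counted. By (A2), these are the same under all hypotheses.

**Definition 2.** An *opening of depth $k$* is the following scheme on finitely many slots. Each node of depth less than $k$ is assigned a probe and a slot, with slots strictly increasing along every path. Alice starts at the root $S$. She idles until the slot of her current node, makes its probe, and moves to the child given by the outcome. On reaching a node $U$ of depth $k$, called a *leaf*, she draws her actions for the remaining slots from a prescribed law $r_\theta(\cdot\mid U)$. The *cost* $\kappa_\theta(o)$ of an opening $o$ is the relative entropy of Willie's observations with respect to $Q$.

The last step is a relaxation, since it uses $\theta$ and free randomness. We will show that Alice can simulate it. Define

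$$\Gamma^{(k)}(\eta,M)=\sup_{o\text{ of depth }k}\ \min_\theta\ g_\theta\sqrt{(\eta-\kappa_\theta(o))^+}.$$

Deleting the slots assigned to no node cannot increase any cost, so this optimization is finite-dimensional.

**Theorem 2.** *Let $c^*<0$ and $M_n=M$ for all $n$. Then*

$$\gamma^*=\lim_{k\to\infty}\Gamma^{(k)}(\eta,M)=\inf_{k\ge1}\Gamma^{(k)}(\eta,M).$$

*Moreover, with $g=\min_\theta g_\theta$ and a constant $C$ depending only on the model,*

$$g\sqrt{(\eta-C)^+}\le\gamma^*\le g\sqrt{\big(\eta-1/(CM^2)\big)^+}. \tag{3}$$

For $K=1$ the limit can be evaluated. Attach independent variables $Z_u\sim q_\theta^0$ to all finite sequences $u$ of outcomes, and set

$$W_{\theta,k}=\sum_{y_1,\dots,y_k}\ \prod_{j=1}^k\nu_\theta^1(y_j)\,\ell_\theta^1\big(Z_{(y_1,\dots,y_{j-1})}\big). \tag{4}$$

This is a Mandelbrot cascade martingale. Let $\overline W_{\theta}$ be the average of $M$ independent copies of its limit.

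**Corollary 1.** *If $K=1$, $c^*<0$ and $M_n=M$, then*

$$\gamma^*=\min_{\theta\ne\theta'}\ \mathbb D(\nu_\theta^1\Vert\nu_{\theta'}^1)\sqrt{\frac{2\big(\eta-\mathbb E[\overline W_\theta\log\overline W_\theta]\big)^+}{\chi_2(q_\theta^1\Vert q_\theta^0)}}.$$

**Example 2.** Let $\nu_a^1$ and $\nu_b^1$ be Bernoulli with parameters $1/2$ and $1/4$. Let $q_a^0=q_b^0$ be uniform on $(0,1]$, with $\ell_a^1(z)=2z$ and $\ell_b^1(z)=z+\frac12$.

Under $a$, the recursion behind (4) is $W=Z(W'+W'')$, which preserves the unit exponential law. Placing independent unit exponential weights at depth $k$ therefore makes (4) exactly exponential, and it changes (4) by $(2/3)^k$ in mean square. Hence the limit is exponential and $M\overline W_a$ is gamma distributed. This gives

$$\mathbb E\,\Phi(\overline W_a)=\sum_{i=1}^M\frac1i-\log M-\gamma_{\rm E}\ \ge\ \frac5{12M},$$

where $\gamma_{\rm E}$ is Euler's constant. Under $b$, we have $\operatorname{Var}W_{b,k+1}=\frac1{12}+\frac{65}{96}\operatorname{Var}W_{b,k}$, so $\mathbb E\,\Phi(\overline W_b)\le\operatorname{Var}\overline W_b=8/(31M)$. Also $g_b\approx0.64$ exceeds $g_a\approx0.35$. The minimum is thus attained at $a$, and

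$$\gamma^*=\log\frac43\cdot\sqrt{\frac32\Big(\eta+\gamma_{\rm E}+\log M-\sum_{i=1}^M\frac1i\Big)^+}.$$

A deterministic agent has a positive exponent exactly when $\eta>1-\gamma_{\rm E}\approx0.423$. One random bit lowers the threshold to about $0.230$, and eight bits lower it to about $0.002$.

### C. Main Results for the Critical Case

Call $\theta$ *critical* if $\min_{x\ne0}c_\theta(x)=0$. For critical $\theta$, let $\Gamma'_\theta(\eta,\sigma)$ be the value of (2) with $\rho=0$ and the additional constraint

$$\langle w,v_\theta\rangle\le2\sigma^2 .$$

For all other $\theta$, let $\Gamma'_\theta(\eta,\sigma)=\Gamma_\theta(\eta,0)$.

**Theorem 3.** *Let $c^*=0$. Suppose that $\log M_n=o(\sqrt n)$ and $\log M_n/(n^{1/4}\sqrt{\log n})\to\sigma\in[0,\infty]$. Then*

$$\gamma^*=\min_\theta\Gamma'_\theta(\eta,\sigma).$$

Only the variance on Willie's side appears. Alice sees the fluctuations of her own outcomes and can suspend probing when they are unfavorable.

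**Corollary 2.** *Deterministic policies achieve a positive exponent for some $\eta$ if and only if, for every $\theta$, some probe $x$ satisfies $\mathbb H(\nu_\theta^x)>\mathbb D(q_\theta^x\Vert q_\theta^0)$.*

*Proof.* Use (3) if $c^*<0$, Theorem 3 with $\sigma=0$ if $c^*=0$, and Theorem 1 with $\rho=0$ if $c^*>0$. ∎

## V. Mathematical Tools

From here on, we omit the subscript $\theta$ when the true hypothesis is fixed.

**Lemma 1 (Freedman's inequality [18]).** *Let $(R_t)_{t\le n}$ be a martingale with $R_0=0$ and increments at most $b$, whose conditional variances sum to at most $s$. Then for $r>0$,*
$$\mathbb P\big(\max_tR_t\ge r\big)\le\exp\Big(-\frac{r^2}{2s+2br/3}\Big).$$

**Lemma 2 (Berry–Esseen inequality [19, Ch. XVI]).** *Let $\xi_j$ be independent centered variables with total variance $s>0$. The distribution function of $s^{-1/2}\sum_j\xi_j$ differs from the standard normal one by at most $6s^{-3/2}\sum_j\mathbb E|\xi_j|^3$.*

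We apply Lemma 2 only to centered versions of the variables $\log\ell^x(Z)$ with $Z\sim q^x$. The error is then at most $C/\sqrt s$.

**Lemma 3.** *(a) For $p\in\mathbb R_+^K$ with $|p|\le1$, let $q_p=(1-|p|)q^0+\sum_xp(x)q^x$. Then*
$$\frac{\Vert p\Vert^2}{2L}\le\mathbb D(q_p\Vert q^0)\le\chi_2(q_p\Vert q^0)=\Vert p\Vert^2,\qquad \mathbb D(q_p\Vert q^0)=\tfrac12\Vert p\Vert^2+O(|p|^3).$$

*(b) If $\Lambda=dP/dQ$, then $\mathbb E_P[1/\Lambda]\le1$ and $\mathbb E_P(\log\Lambda)^+\le\mathbb D(P\Vert Q)+1$.*

*Proof.* The density of $q_p$ lies in $(0,L]$ and is within $L|p|$ of $1$. Part (a) follows from Taylor's formula, $\Phi''\ge1/L$ and $\Phi(r)\le r^2-r$. Part (b) follows from $\mathbb E_P[1/\Lambda]=Q(\Lambda>0)$ and $\Phi\ge-1$. ∎

The consumption of randomness is measured by the process

$$B_t=\sum_{i\le t}\log\big(\nu^{X_i}(Y_i)\,\ell^{X_i}(Z_i)\big).$$

It does not move in null slots, and a probe $x$ increases it by $c(x)$ on average. Let $B[j]$ be its value after $j$ probes, and put

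$$B^*=\max_j\big(B[j]+2\log(j+1)\big),$$

where $j$ runs from $0$ to the number of probes made.

The next lemma removes the randomization from a policy. A *reference policy* is a randomized control policy on at most $n$ slots that probes with probability at most $C_0/\sqrt n$ after every history. Let $P$ be the law of Willie's observation vector $\mathbf Z$ under it.

Suppose that, before these slots, Alice holds a finite-valued variable $U$ and Willie holds side information $Z^\circ$. Put

$$I=-\log\mathbb P(U\mid Z^\circ).$$

Draw a table $F$ with independent entries $F(u,x^{t-1},y^{t-1})$, each distributed as the reference action after the history $(x^{t-1},y^{t-1})$. Given $F$, Alice plays $X_t=F(U,X^{t-1},Y^{t-1})$. Averaged over $F$, her trajectory follows the reference policy and is independent of $(U,Z^\circ)$.

**Lemma 4 (Soft covering for policies).** *Let $\delta(F)=\mathbb D(P_{Z^\circ\mathbf Z|F}\Vert P_{Z^\circ}\otimes P)$. There is a constant $C$, depending only on $C_0$ and $L$, such that for all $a\ge0$,*

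$$\mathbb E\,\delta(F)\le\mathbb E(B^*-I+a)^++Ce^{-a/2}. \tag{5}$$

*Moreover, for every table $F$ and every $\lambda\in(0,1]$,*

$$\mathbb D(P_{Z^\circ\mathbf Z|F}\Vert P_{Z^\circ}\otimes Q)\le\mathbb D(P\Vert Q)+(1+1/\lambda)\,\delta(F)+C\lambda. \tag{6}$$

The proof is in Appendix A.

## VI. Proof of Theorem 1

### A. Construction of Covert Policy

Fix $\gamma>0$ and vectors $w_\theta\in\mathbb R_+^K$ such that

$$\langle w_\theta,d_{\theta\theta'}\rangle>\gamma\quad\text{for all }\theta\ne\theta'. \tag{7}$$

For later use, we allow the policy to start with a preliminary phase of $m$ slots that does not depend on $n$. This phase produces $(U,Z^\circ)$, and its cost is $\kappa_\theta=\mathbb D(P_{Z^\circ;\theta}\Vert Q)$. For Theorem 1 we take $m=0$ and $U=S$, so that $I=\log M_n$ and $\kappa_\theta=0$. All statistics below ignore the preliminary phase.

*Control policy.* Let $\hat\theta_t$ be the maximum likelihood estimate after slot $t$, with ties broken in a fixed order. As in [1], [2], the reference policy uses probe $x$ in slot $t\in(m,n]$ with probability

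$$p_t(x)=w_{\hat\theta_{t-1}}(x)/\sqrt n.$$

Alice follows a table $F$ for this reference policy, to be selected below. After slot $n$ she cycles through the $K$ probes.

*Stopping rule and final decision rule.* Let $A_{\theta\theta'}(t)$ be the log-likelihood ratio of $\theta$ against $\theta'$. Alice stops at the first $t\ge n$ at which some $\theta$ satisfies $A_{\theta\theta'}(t)\ge\gamma\sqrt n$ for all $\theta'\ne\theta$. She then declares this $\theta$.

### B. Analysis of Covert Policy

Suppose that the reference policy is run forever. Each successive probe is then drawn from $w_{\hat\theta}/|w_{\hat\theta}|$, where $\hat\theta$ is the current estimate. The law of this sequence of probes and outcomes does not depend on $n$. Under hypothesis $\theta$, let $N$ be the number of $j\ge0$ for which the estimate after $j$ probes is wrong. Let $\mu=\langle w_\theta,c_\theta\rangle/|w_\theta|$.

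**Lemma 5.** *We have $\mathbb EN<\infty$. For every $\mu'>\mu$, the variable*
$$\Omega_{\mu'}=\sup_{j\ge0}\big(B[j]+2\log(j+1)-\mu'j\big)$$
*is integrable.*

The proof is in Appendix B. Let $N'$ be the number of slots in which the estimate is wrong. Each such slot contains a probe with conditional probability at least $1/(C\sqrt n)$, and there are at most $N$ such probes. Hence $\mathbb EN'\le C\sqrt n$.

*Estimation error.* For every table, $\tau$ is almost surely finite by (A2) and the law of large numbers. Under $\theta'$, the process $e^{A_{\theta\theta'}(t)}$ is a nonnegative martingale with mean one. The maximal inequality gives

$$\max_{\theta'}\mathbb P_{\theta'}(\psi\ne\theta')\le|\Theta|e^{-\gamma\sqrt n}. \tag{8}$$

*Stopping time.* Under the reference policy, $A_{\theta\theta'}(n)-\sum_t\langle p_t,d_{\theta\theta'}\rangle$ is the endpoint of a martingale with variance $O(\sqrt n)$. The subtracted sum is at least $(n-m-N')\langle w_\theta,d_{\theta\theta'}\rangle/\sqrt n$. Thus (7) yields

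$$\mathbb E_F\,\mathbb P_\theta(\tau>n\mid F)\to0. \tag{9}$$

*Relative entropy.* By the chain rule, convexity and Lemma 3(a),

$$\mathbb D(P\Vert Q)\le\sum_t\mathbb E\,\mathbb D(q_{p_t}\Vert q^0)\le n\,\mathbb D(q_{w_\theta/\sqrt n}\Vert q^0)+\frac{C\,\mathbb EN'}n=\tfrac12\Vert w_\theta\Vert_\theta^2+o(1). \tag{10}$$

*Selection of the table.* The next lemma finds one table that works under all hypotheses.

**Lemma 6.** *For every $\xi>0$ there are $a,\epsilon>0$, depending only on $\xi$, the model and $(w_\theta)$, with the following property. If for every $\theta$*
$$\kappa_\theta+\tfrac12\Vert w_\theta\Vert_\theta^2\le\eta-\xi\quad\text{and}\quad\limsup_n\mathbb E_\theta(B^*-I+a)^+\le\epsilon,$$
*then $\gamma^*\ge\gamma$. The same holds for any other reference policy that satisfies (9) and (10) with the same $C_0$.*

*Proof.* The law of $F$ does not depend on $\theta$. By Markov's inequality and a union bound, there is a table for which all $2|\Theta|$ quantities $\delta_\theta(F)$ and $\mathbb P_\theta(\tau>n\mid F)$ are at most $3|\Theta|$ times their means. With $C$ from Lemma 4, choose $\lambda$ such that $C\lambda\le\xi/2$. Then choose $a$ and $\epsilon$ such that
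$$3|\Theta|(1+1/\lambda)(\epsilon+Ce^{-a/2})\le\xi/2.$$
Willie's total relative entropy is $\kappa_\theta$ plus the left side of (6). Hence (5), (6), (9) and (10) give (1), and (8) gives the exponent. ∎

*Achievable exponent.* If $\rho=0$ and $c^*>0$, the claimed exponent is zero. Otherwise let $0<\gamma<\min_\theta\Gamma_\theta(\eta,\rho)$. We can choose $w_\theta$ satisfying (7) and

$$\Vert w_\theta\Vert_\theta^2<2\eta,\qquad\langle w_\theta,c_\theta\rangle<\rho. \tag{11}$$

To do so, shrink a maximizer of (2) slightly. If $\rho=0$, also add a still smaller weight on a probe of negative cost. By Lemma 6, it suffices to show that $\mathbb E_\theta(B^*-\log M_n+a)^+\to0$ for all $\theta$ and $a$.

If $\mu<0$, then $B^*\le\Omega_0$. Since $M_n\to\infty$, dominated convergence applies.

If $\mu\ge0$, choose $\mu'>\mu$ and $\rho'$ with $\mu'|w_\theta|<\rho'<\rho$. Let $T^\circ$ count the probes made up to slot $n$ with a correct estimate. Then $B^*\le\Omega_{\mu'}+\mu'(N+T^\circ)$, so

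$$(B^*-\log M_n+a)^+\le\big(\Omega_{\mu'}+\mu'N+a+\rho'\sqrt n-\log M_n\big)^++\big(\mu'T^\circ-\rho'\sqrt n\big)^+.$$

The first term vanishes in mean by Lemma 5. The second does so by the Chernoff bound, since $T^\circ$ is stochastically dominated by a binomial variable with parameters $n$ and $|w_\theta|/\sqrt n$.

### C. Converse

Consider any sequence of policies that satisfies (1) and has exponent larger than $\gamma>0$. Fix $\theta$, and let $T(x)$ count the uses of probe $x$ in the first $n$ slots.

Willie's likelihood ratio is a sum of nonnegative terms indexed by the values of $(S,Y^n)$. The term of the realized values is $e^{B_n}/M_n$. Lemma 3(b) therefore gives

$$\mathbb E(B_n-\log M_n)^+\le\eta+1+o(1). \tag{12}$$

**Lemma 7.** *Let $E_n\subset\{\tau\le n,\psi=\theta\}$ be events determined by $(S,Y^n)$, with $\mathbb P_\theta(E_n)\to1$. Let $J_n\subset[n]$ be deterministic sets of bounded size. Then the vectors $w_n=\mathbb E_\theta[T\mid E_n]/\sqrt n$ are bounded and satisfy*

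1. $\langle w_n,d_{\theta\theta'}\rangle\ge\gamma-o(1)$ *for all* $\theta'\ne\theta$;
2. $\langle w_n,c_\theta\rangle\le\log M_n/\sqrt n+o(1)$;
3. $\mathbb D(P_{Z_{J_n}}\Vert Q)+\frac12\Vert w_n\Vert_\theta^2\le\eta+o(1)$.

*Proof.* Relative entropy with respect to a product law is superadditive and convex. So any law on $j$ slots with average marginal $\bar q$ has relative entropy at least $j\,\mathbb D(\bar q\Vert q^0)$, as in [6]. Applied to all $n$ slots, this and Lemma 3(a) give $\mathbb E|T|=O(\sqrt n)$. Thus $w_n$ is bounded.

It also follows that the martingale endpoints $A_{\theta\theta'}(n)-\langle T,d_{\theta\theta'}\rangle$ and $B_n-\langle T,c\rangle$ have second moment $O(\sqrt n)$. Their conditional means given $E_n$ are therefore $O(n^{1/4})$. By Jensen's inequality,

$$\mathbb E_\theta[A_{\theta\theta'}(n)\mid E_n]\ge-\log\mathbb E_\theta[e^{-A_{\theta\theta'}(n)}\mid E_n]=\log\frac{\mathbb P_\theta(E_n)}{\mathbb P_{\theta'}(E_n)}\ge\gamma\sqrt n-o(1).$$

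This proves item 1. By (12), $\mathbb E[B_n\mid E_n]\le\log M_n+O(1)$, which proves item 2.

For item 3, let $J'=[n]\setminus J_n$. The mutual information between $\mathbf 1_{E_n}$ and $Z_{J'}$ is at most $\mathbb H(\mathbf 1_{E_n})=o(1)$. Hence

$$\mathbb D(P_{Z_{J'}}\Vert Q)\ge\mathbb P(E_n)\,\mathbb D(P_{Z_{J'}|E_n}\Vert Q)-o(1).$$

Given $(S,Y^n)$, the $Z_t$ are independent with laws $q^{X_t}$. The average marginal on $J'$ given $E_n$ is therefore $q_p$ with $p=w_n/\sqrt n+O(1/n)$. By Lemma 3(a), the right side above is at least $\frac12\Vert w_n\Vert^2-o(1)$. Superadditivity over $J_n$ and $J'$ completes the proof. ∎

Apply Lemma 7 with $E_n=\{\tau\le n,\psi=\theta\}$ and $J_n=\emptyset$. Every limit point of $w_n$ is feasible in (2) and has value at least $\gamma$. So $\gamma\le\Gamma_\theta(\eta,\rho)$ for every $\theta$. ∎

## VII. Proof of Theorem 2

### A. Construction of Opening

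Call an opening *realizable* if the actions after the $k$th probe are also deterministic functions of the seed and of past observations. For any opening, let $Z^\circ$ denote Willie's observations, and let $I=-\log\mathbb P(U\mid Z^\circ)$ as before. The following three lemmas are proved in Appendices C–E.

The first says that bounded cost forces Willie to be uncertain about the leaf.

**Lemma 8.** *For any sequence of openings whose depths tend to infinity and whose costs $\kappa_\theta$ are bounded, $I\to\infty$ in probability under $\theta$.*

A *plan* has a single root and assigns a probe to every node, of every depth. Truncating a plan at depth $i$ and giving each node its own slot, in breadth-first order, yields a realizable opening. Let $W_i$ be its likelihood ratio. Under $Q$, the sequence $(W_i)$ is a martingale with mean one.

**Lemma 9.** *If $c^*<0$, there is a plan with the following two properties under every $\theta$. First, $\sup_i\mathbb E_Q\Phi(W_i)<\infty$. Second, the maximum likelihood estimate at depth $i$ is correct with probability tending to one.*

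For this plan, $(W_i)$ is uniformly integrable. It converges in $L^1(Q)$ to a limit $W$ with mean one, and $W_i$ is a conditional expectation of $W$. By Fatou's lemma and Jensen's inequality, $\Phi(W)$ is integrable and the variables $\Phi(W_i)$ are uniformly integrable.

The third lemma removes the relaxation in Definition 2.

**Lemma 10.** *Let $c^*<0$. Let $o_k$ be openings of depths $k\to\infty$ whose costs are bounded for every $\theta$. Then there are realizable openings $\tilde o_k$ of the same depths and seed size such that $\kappa_\theta(\tilde o_k)\le\kappa_\theta(o_k)+o(1)$ for every $\theta$.*

### B. Achievable Exponent

Let $0<\gamma<\limsup_k\Gamma^{(k)}(\eta,M)$. Along a sequence of depths, there are openings $o_k$ whose costs converge to limits $\bar\kappa_\theta<\eta$ with $g_\theta\sqrt{\eta-\bar\kappa_\theta}>\gamma$ for all $\theta$. As in (11), choose vectors $w_\theta$ satisfying (7), and a number $\xi>0$, such that

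$$\langle w_\theta,c_\theta\rangle<0,\qquad\bar\kappa_\theta+\tfrac12\Vert w_\theta\Vert_\theta^2\le\eta-2\xi.$$

Let $a$ and $\epsilon$ be given by Lemma 6. They do not depend on the opening.

Use the opening $\tilde o_k$ of Lemma 10 as the preliminary phase, with its leaf as $U$. For large $k$, its cost is at most $\bar\kappa_\theta+\xi$. Moreover, for every $n$,

$$\mathbb E_\theta(B^*-I+a)^+\le\mathbb E_\theta(\Omega_0-I+a)^+.$$

The right side does not depend on $n$. Since $I\ge0$, it tends to zero as $k\to\infty$ by Lemmas 5 and 8. Fixing a large $k$ and applying Lemma 6 gives $\gamma^*\ge\gamma$. Hence $\gamma^*\ge\limsup_k\Gamma^{(k)}(\eta,M)$.

### C. Converse

Consider policies that satisfy (1) and have exponent larger than $\gamma>0$. Fix $k$.

For large $n$, every trajectory contains at least $k$ probes in its first $n$ slots. Indeed, by (A1) and (A2), a trajectory with fewer probes has probability bounded away from zero under every hypothesis. On it, either $\tau>n$ or a fixed decision is made. The first case contradicts (1), and the second contradicts the vanishing error probability.

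Let $J_n$ be the set of slots in which one of the first $k$ probes can occur. By (A1), each node determines the slot and the type of the next probe. So $|J_n|$ is at most the number of nodes of depth less than $k$, which is bounded.

The restriction of the policy to $J_n$ is an opening $o_n$ of depth $k$. Its law $r_\theta(\cdot\mid u)$ is the conditional law, given the leaf $u$, of the later actions in $J_n$. Thus $\mathbb D(P_{Z_{J_n};\theta}\Vert Q)=\kappa_\theta(o_n)$.

Apply Lemma 7 for each $\theta$, with these sets and with $E_n=\{\tau\le n,\psi=\theta\}$. Pass to a subsequence along which all the vectors $w_n$ and all the costs converge. The limiting costs $\bar\kappa_\theta$ satisfy $\gamma\le g_\theta\sqrt{\eta-\bar\kappa_\theta}$ for all $\theta$. Hence $\gamma^*\le\Gamma^{(k)}(\eta,M)$ for every $k$. Together with Section VII-B, this proves the formula for $\gamma^*$.

The lower bound in (3) follows by using the truncations of the plan in Lemma 9 and ignoring the seed. For the upper bound, note that in any opening the slot of a given root contains a probe with probability at least $1/M$. By Lemma 3(a), this slot alone costs at least $1/(CM^2)$. ∎

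### D. Proof of Corollary 1

For $K=1$ there is only one plan, and its martingale is (4). Let $\overline W_{k}$ be the average of $M$ independent copies of (4). The opening that gives each node its own slot and makes no further probes has cost $\mathbb E\,\Phi(\overline W_k)$. We show that no opening of depth $k$ costs less, under any hypothesis.

Expand the likelihood ratio $\Lambda$ of an opening as a sum over leaves and later actions. Each monomial contains at most one factor $\ell^1(Z_t)$ from each slot. Attribute the factors of the first $k$ probes to the nodes that make them, and all later factors to the leaf. For a given slot $t$, we can then write

$$\Lambda=\alpha+\sum_u\alpha_u\,\ell^1(Z_t),$$

where $u$ runs over the nodes that use slot $t$. The coefficients are nonnegative and, under $Q$, independent of $Z_t$.

Replace $Z_t$ by an independent copy $Z_{t,u}$ for each $u$. With $\bar\alpha=\sum_u\alpha_u$, convexity gives

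$$\mathbb E\,\Phi\Big(\alpha+\sum_u\alpha_u\ell^1(Z_{t,u})\Big)\le\mathbb E\sum_u\frac{\alpha_u}{\bar\alpha}\,\Phi\big(\alpha+\bar\alpha\,\ell^1(Z_{t,u})\big)=\mathbb E\,\Phi(\Lambda).$$

Do this for each used slot in turn, and then average over the copies attributed to leaves. Neither operation increases the mean of $\Phi$, and the result is $\overline W_k$. This proves the claim.

By Lemma 9, Jensen's inequality and Fatou's lemma, $\mathbb E\,\Phi(\overline W_k)\to\mathbb E\,\Phi(\overline W_\theta)$. Finally, $g_\theta=\min_{\theta'\ne\theta}d_{\theta\theta'}(1)\sqrt{2/\chi_2(q_\theta^1\Vert q_\theta^0)}$. Theorem 2 now gives the formula. ∎

## VIII. Proof of Theorem 3

Let $b_n=(n\log n)^{1/4}$. Under hypothesis $\theta$, write $B_t=B'_\theta(t)+B''(t)$, where

$$B'_\theta(t)=\sum_{i\le t}\big(\log\nu_\theta^{X_i}(Y_i)+\mathbb D(q_\theta^{X_i}\Vert q_\theta^0)\big),\qquad B''(t)=\sum_{i\le t}\big(\log\ell_\theta^{X_i}(Z_i)-\mathbb D(q_\theta^{X_i}\Vert q_\theta^0)\big).$$

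Alice can compute $B'_\theta$ for every $\theta$, and its increments are bounded. The process $B''$ is a martingale whose increments are bounded above.

### A. Construction of Covert Policy

Let $0<\gamma<\min_\theta\Gamma'_\theta(\eta,\sigma)$, which forces $\sigma>0$. Choose vectors $w_\theta$ satisfying (7) and $\Vert w_\theta\Vert_\theta^2<2\eta$, and a number $0<\sigma'<\sigma$, such that:

- $\langle w_\theta,c_\theta\rangle<0$ if $\theta$ is not critical;
- $\langle w_\theta,c_\theta\rangle=0$ and $\langle w_\theta,v_\theta\rangle<2\sigma'^2$ if $\theta$ is critical.

Use the construction of Section VI-A with $m=0$ and one change. As soon as $B'_{\hat\theta_t}(t)>b_n$, the reference policy *freezes*, meaning that it idles through slot $n$. Its run is a truncation of the original run, so (10) still holds.

### B. Analysis of Covert Policy

*Stopping time.* To obtain (9), it suffices to show that freezing has vanishing probability. Freezing with a wrong estimate requires the estimate to be wrong after at least $b_n/C$ probes. This has vanishing probability because $N<\infty$ almost surely.

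Freezing with a correct estimate requires $\max_{t\le n}B'_\theta(t)>b_n$. The process $B'_\theta$ is a martingale of variance $O(\sqrt n)$ plus the drift $\sum_{i\le t}\langle p_i,c_\theta\rangle$, which is at most $CN'/\sqrt n$. By the inequalities of Doob and Markov, this event has probability $O(\sqrt n/b_n^2+1/b_n)=o(1)$.

*Achievable exponent.* By Lemma 6, it remains to show that $\mathbb E_\theta(B^*-\log M_n+a)^+\to0$. If $\theta$ is not critical, this follows from $B^*\le\Omega_0$.

Let $\theta$ be critical. Just before any probe made with a correct estimate we have $B'_\theta\le b_n$, and at most $N$ probes are made with a wrong estimate. So $B'_\theta(t)\le b_n+C(N+1)$ for all $t\le n$.

Let $R_t$ be the sum of the increments of $B''$ over the slots $i\le t$ with $\hat\theta_{i-1}=\theta$. Then $B''(t)\le R_t+CN$. The conditional variances of the martingale $R$ sum to at most $V\sqrt n$, where $V=\langle w_\theta,v_\theta\rangle$. Put $s_n=\sigma'n^{1/4}\sqrt{\log n}$. For large $n$,

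$$(B^*-\log M_n+a)^+\le\big(\max_tR_t-s_n\big)^++\big(C(N+1)-b_n\big)^+.$$

The last term vanishes in mean. For $r\ge s_n$, Lemma 1 gives $\mathbb P(\max_tR_t\ge r)\le e^{-\beta_nr}$ with $\beta_n=s_n/(2V\sqrt n+Cs_n)$. Therefore

$$\mathbb E\big(\max_tR_t-s_n\big)^+\le\beta_n^{-1}e^{-\beta_ns_n}=n^{1/4-\sigma'^2/(2V)+o(1)}.$$

This tends to zero because $V<2\sigma'^2$. Hence $\gamma^*\ge\gamma$.

### C. Converse

By the converse in Section VI-C, we need only treat a critical $\theta$ and $\sigma<\infty$. Consider policies that satisfy (1) and have exponent larger than $\gamma>0$. Fix $V>2\sigma^2$. We claim that

$$\mathbb P_\theta\big(\langle T,v_\theta\rangle>V\sqrt n\big)\to0. \tag{13}$$

Since $c_\theta\ge0$ and $B'_\theta(n)-\langle T,c_\theta\rangle$ has second moment $O(\sqrt n)$, we have $\mathbb P(B'_\theta(n)<-b_n)\to0$. So it suffices to consider the event

$$G_n=\{\langle T,v_\theta\rangle>V\sqrt n,\ B'_\theta(n)\ge-b_n\},$$

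which is determined by $(S,Y^n)$. Given $(S,Y^n)$, the variable $B''(n)$ is a sum of independent centered terms with total variance $\langle T,v_\theta\rangle$. Let $\mathcal N$ be standard normal. On $G_n$, Lemma 2 gives

$$\mathbb P\big(B''(n)\ge\log M_n+2b_n\mid S,Y^n\big)\ge\mathbb P\Big(\mathcal N\ge\frac{\log M_n+2b_n}{\sqrt V\,n^{1/4}}\Big)-O(n^{-1/4})=n^{-\sigma^2/(2V)-o(1)}.$$

The last step uses $\sigma^2/(2V)<1/4$. Comparing with (12), we obtain

$$\eta+1+o(1)\ge\mathbb P(G_n)\,b_n\,n^{-\sigma^2/(2V)-o(1)}.$$

Thus $\mathbb P(G_n)\to0$, which proves (13).

Now apply Lemma 7 with $J_n=\emptyset$ and $E_n=\{\tau\le n,\ \psi=\theta,\ \langle T,v_\theta\rangle\le V\sqrt n\}$. Any limit point $w$ is feasible in (2) with $\rho=0$, has value at least $\gamma$, and satisfies $\langle w,v_\theta\rangle\le V$. Letting $V\downarrow2\sigma^2$ and using compactness gives $\gamma\le\Gamma'_\theta(\eta,\sigma)$. ∎

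## Appendix

### A. Proof of Lemma 4

For a history $h$, let $\Lambda_h$ be the likelihood ratio of Willie's remaining observations when the reference policy is continued from $h$. Let $\Lambda=dP/dQ$. Given the earlier observations, each of Willie's observations has a law $q_p$ with $|p|\le C_0/\sqrt n$. Conditioning successively and using $\Vert p\Vert\le L|p|$, we obtain for every $h$, including the empty history,

$$\mathbb E_Q\Lambda_h^2\le(1+L^2C_0^2/n)^n\le C. \tag{14}$$

Given $F$ and $Z^\circ$, the density of $\mathbf Z$ with respect to $Q$ is

$$\Lambda_F=\sum_u\mathbb P(u\mid Z^\circ)\sum_{\mathbf y}\prod_t\nu^{x_t}(y_t)\,\ell^{x_t}(Z_t),\qquad x_t=F(u,x^{t-1},y^{t-1}).$$

Thus $\mathbb E\,\delta(F)=\mathbb E\log(\Lambda_F/\Lambda)$.

Condition on $\mathcal G=\sigma(U,Z^\circ,\mathbf X,\mathbf Y,\mathbf Z)$. This fixes the entries of $F$ along the realized path. All other entries remain independent with their original laws. The terms of $\Lambda_F$ contribute to $\mathbb E[\Lambda_F\mid\mathcal G]$ as follows.

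- The terms with $u\ne U$ contribute at most $\Lambda$.
- The term $(U,\mathbf Y)$ contributes at most $e^{B^*-I}$.
- Every other term has $u=U$ and first differs from $\mathbf Y$ in some slot $t$. By (A1), this slot contains a probe, say the $j$th. For a given $j$, these terms contribute $e^{B[j-1]-I}\,\ell^{X_t}(Z_t)\,\Xi_j$, where
$$\Xi_j=\sum_{y\ne Y_t}\nu^{X_t}(y)\,\Lambda_{(X^t,Y^{t-1},y)}(Z_{t+1},Z_{t+2},\dots).$$

Put $\Xi_j=0$ if there is no $j$th probe. Since $e^{B[j-1]}\le e^{B^*}/j^2$,

$$\mathbb E[\Lambda_F\mid\mathcal G]\le\Lambda+e^{B^*-I}\,\Xi,\qquad\Xi=1+L\sum_{j\ge1}\Xi_j/j^2 .$$

Given the trajectory up to slot $t$, Willie's later observations have density $\Lambda_{(X^t,Y^t)}$. So the Cauchy–Schwarz inequality and (14) give $\mathbb E\,\Xi_j\le C$, and hence $\mathbb E\,\Xi\le C$.

We now use Jensen's inequality, followed by the bounds $1+e^sr\le e^{s^+}(1+r)$ and $\log(1+r)\le\sqrt r$ for $r\ge0$. They give

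$$\mathbb E\,\delta(F)\le\mathbb E\log\big(1+e^{B^*-I}\,\Xi/\Lambda\big)\le\mathbb E(B^*-I+a)^++e^{-a/2}\,\mathbb E\sqrt{\Xi/\Lambda}.$$

The last expectation is at most $(\mathbb E\,\Xi\cdot\mathbb E[1/\Lambda])^{1/2}\le C$. This proves (5).

The left side of (6) equals $\delta(F)+\mathbb E[\log\Lambda\mid F]$. The variational formula for relative entropy gives

$$\lambda\,\mathbb E[\log\Lambda\mid F]\le\delta(F)+\log\mathbb E_P\Lambda^\lambda.$$

For $\lambda\le1$ we have $e^{\lambda r}\le1+\lambda r+\lambda^2e^{|r|}$. By (14), $\mathbb E_Pe^{|\log\Lambda|}\le\mathbb E_Q\Lambda^2+1\le C$. Hence $\log\mathbb E_P\Lambda^\lambda\le\lambda\,\mathbb D(P\Vert Q)+C\lambda^2$, which proves (6). ∎

### B. Proof of Lemma 5

Let $\Psi_j=\sum_{\theta'\ne\theta}e^{-A_{\theta\theta'}/2}$, evaluated after $j$ probes. Under $\theta$, each summand is a supermartingale.

Suppose that the estimate after $j$ probes is $\theta'\ne\theta$. The corresponding summand is then at least $1$. In conditional mean, the next probe multiplies it by

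$$\sum_x\frac{w_{\theta'}(x)}{|w_{\theta'}|}\sum_y\sqrt{\nu_\theta^x(y)\,\nu_{\theta'}^x(y)}.$$

By (7), this factor is at most $1-1/C$. Therefore

$$\mathbb E\Psi_{j+1}\le\mathbb E\Psi_j-\frac1C\,\mathbb P(\text{the estimate after $j$ probes is wrong}).$$

Summing over $j$ gives $\mathbb EN\le C|\Theta|$.

The conditional mean of $B[j+1]-B[j]$ is bounded, and it equals $\mu$ when the estimate is correct. Hence $B[j]\le R_j+\mu j+CN$, where $R$ is a martingale with increments bounded above and bounded conditional variances. Let $\epsilon=(\mu'-\mu)/2$. Then

$$0\le\Omega_{\mu'}\le\sup_j(R_j-\epsilon j)+CN+C.$$

Lemma 1 gives $\mathbb P(R_j\ge\epsilon j+r)\le e^{-(j+r)/C}$ for $r>0$. Summing over $j$ and integrating over $r$ completes the proof. ∎

### C. Proof of Lemma 8

Write the likelihood ratio of the opening as $\Lambda=\sum_u\Lambda_u$, where $\Lambda_u$ is $\mathbb P(U=u)$ times the likelihood ratio given $U=u$. Then $I=\log\Lambda-\log\Lambda_U$. By Lemma 3(b), for $s>0$,

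$$\mathbb P(|\log\Lambda|>s)\le e^{-s}+(\kappa_\theta+1)/s.$$

Condition on $U$ and on Willie's observations outside the slots of the first $k$ probes. Then $\log\Lambda_U$ is a constant plus $k$ independent terms of the form $\log\ell^x(Z)$ with $Z\sim q^x$. Their total variance is at least $k/C$.

If $I\le r$ and $|\log\Lambda|\le s$, then $\log\Lambda_U\in[-s-r,s]$. Lemma 2 therefore gives

$$\mathbb P(I\le r)\le e^{-s}+\frac{\kappa_\theta+1}s+\frac{C(1+s+r)}{\sqrt k}.$$

Let $k\to\infty$ and then $s\to\infty$. ∎

### D. Proof of Lemma 9

Choose vectors $w_\theta$ with full support and $\langle w_\theta,c_\theta\rangle<0$. By (A2), they satisfy (7) for some $\gamma>0$. Draw a plan recursively, sampling the probe of each node from $w_{\hat\theta}/|w_{\hat\theta}|$, where $\hat\theta$ is the estimate at that node. Averaged over the plan, the sequence of probes has the law considered in Lemma 5. So for almost every plan, and under every $\theta$, the variables $N$ and $\Omega_0$ are integrable. Fix such a plan. Since $N$ is finite, the second property holds.

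For the first property, condition on Alice's path to depth $i$ and on Willie's observations along it. The factors $\ell$ at all other nodes then have mean one. Grouping the leaves by the step at which they leave the path, we get

$$\mathbb E_\theta[W_i\mid\text{path and its observations}]\le L\sum_{j=0}^ie^{B[j]}\le2Le^{\Omega_0}.$$

By Jensen's inequality, $\mathbb E_Q\Phi(W_i)=\mathbb E_\theta\log W_i\le\log(2L)+\mathbb E_\theta\Omega_0$. ∎

### E. Proof of Lemma 10

*Construction.* Fix $o=o_k$ and an integer $i$. For each leaf $u$, insert a new block of slots immediately after the slot of its parent, and reserve this block for $u$. Alice idles in the blocks of other leaves. In her own block, she runs the plan of Lemma 9 to depth $i$ and reaches a leaf $U'$ of that plan. She then plays the action sequence $f(u,U')$ in the remaining original slots, where $f$ is a fixed table. This is a realizable opening of depth $k$, which we call $o_{k,i}$.

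*Choice of the table.* Draw the entries $f(u,u')$ independently from $r_{\hat\theta(u')}(\cdot\mid u)$, where $\hat\theta(u')$ is the estimate at $u'$. Given $U=u$, let $Z'$ be Willie's observations in the block of $u$. Given $Z'$, the law of the later actions $\mathbf x$ is

$$\tilde r_\theta(\mathbf x\mid u,Z')=\sum_{u'}\mathbb P_\theta(u'\mid Z')\,\mathbf 1\{f(u,u')=\mathbf x\}.$$

Its mean over $f$ is within $\mathbb P_\theta(\hat\theta(U')\ne\theta\mid Z')$ of $r_\theta(\mathbf x\mid u)$. Its variance over $f$ is at most $\sum_{u'}\mathbb P_\theta(u'\mid Z')^2$. With $I'=-\log\mathbb P_\theta(U'\mid Z')$, we obtain

$$\mathbb E_f\mathbb E_\theta\big|\tilde r_\theta(\mathbf x\mid u,Z')-r_\theta(\mathbf x\mid u)\big|\le\mathbb P_\theta(\hat\theta(U')\ne\theta)+\big(\mathbb E_\theta e^{-I'}\big)^{1/2}.$$

The right side tends to zero as $i\to\infty$, by Lemmas 8 and 9. There are finitely many triples $(\theta,u,\mathbf x)$. So we can fix one table for each $i$ such that $\mathbb E_\theta|\tilde r_\theta-r_\theta|\to0$ for all of them.

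*Limit of the cost.* Fix $\theta$, and write the likelihood ratio of $o$ as $\Lambda=\sum_u\Lambda_u$, as in Appendix C. The likelihood ratio of $o_{k,i}$ is

$$\tilde\Lambda_i=\sum_uW_{u,i}\,\tilde\Lambda_{u,i}.$$

Here $W_{u,i}$ is the martingale of the plan in block $u$, and $\tilde\Lambda_{u,i}$ is $\Lambda_u$ with $r_\theta$ replaced by $\tilde r_\theta$. Under $Q$, the martingales of different blocks are independent of one another and of the family $(\Lambda_u)$. They converge in $L^1$ to copies $W_u$ of $W$. By the choice of the tables,

$$\mathbb E_Q\big[W_{u,i}\,|\tilde\Lambda_{u,i}-\Lambda_u|\big]\le\sum_{\mathbf x}\mathbb E_\theta\big|\tilde r_\theta(\mathbf x\mid u,Z')-r_\theta(\mathbf x\mid u)\big|\to0.$$

For fixed $o$, the variables $\Lambda_u$ and $\tilde\Lambda_{u,i}$ are bounded uniformly in $i$. Hence $\tilde\Lambda_i\to\sum_uW_u\Lambda_u$ in $L^1(Q)$. The variables $\Phi(\tilde\Lambda_i)$ are uniformly integrable, because the $\Phi(W_{u,i})$ are. It follows that

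$$\lim_{i\to\infty}\kappa_\theta(o_{k,i})=\sum_u\mathbb E_Q\Big[W_u\Lambda_u\log\sum_{u''}W_{u''}\Lambda_{u''}\Big].$$

In the term indexed by $u$, apply Jensen's inequality to the variables $W_{u''}$ with $u''\ne u$. This bounds the limit by

$$\sum_u\mathbb E_Q\big[W_u\Lambda_u\log(\Lambda+W_u\Lambda_u)\big]=\kappa_\theta(o)+\mathbb E\big[W\log(1+We^{-I})\big].$$

In the last term, $I$ has its law under the opening $o$, and $W$ is independent of $I$ and has its law under $Q$. The integrand is at most the integrable variable $W\log(1+W)$. By Lemma 8, this term therefore tends to zero as $k\to\infty$. Taking $\tilde o_k=o_{k,i}$ with $i=i(k)$ large enough completes the proof. ∎
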